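# Stability of Biased Stochastic Gradient Methods: A Proof by One Linear Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient clipping and zeroth-order estimation lead to stochastic gradient methods whose updates are biased. Zeng and Lei (2026) proved a general stability theorem for these methods on convex problems under a generalized Lipschitz-type condition. Their proof first solves a nonlinear recursion to obtain an intermediate theorem, and then uses a restriction on the step sizes to remove the unknown distance from that theorem's right-hand side. In this paper, we show that neither stage is needed. A symmetry identity and Young's inequality give a linear recursion for the mean squared distance between two runs, and unrolling it proves the theorem. The resulting bound holds for all step sizes. Under the original restriction, it improves the leading constant from $4$ to $e^{3/4}<2.12$. Changing one parameter in the recursion gives their other two general stability bounds.

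## 1 Introduction

Many variants of stochastic gradient descent (SGD) follow a direction whose mean is not the gradient of the training objective. Zeroth-order SGD replaces derivatives by finite differences (Nesterov and Spokoiny, 2017), while Clipped-SGD shortens large gradients to cope with heavy tails (Zhang et al., 2020). Such algorithms are called biased stochastic gradient methods (BSGMs). Their generalization can be studied through stability, that is, by bounding how far the output moves when one training example is replaced.

Zeng and Lei (2026), abbreviated below as ZL, gave a common stability analysis for these methods. Their main result (ZL, Theorem 4.3) turns three Lipschitz-type inequalities for the estimator and its bias into a stability bound. Their stability results for SGD, Zeroth-order SGD and Clipped-SGD are all deduced from it.

The three hypotheses are linear in the mean squared distance between two runs, and so is the conclusion. The proof, however, passes through the square root of this quantity, and much of it is spent returning to squares. This suggests looking for an argument that is linear throughout. We give one here, with the following contributions.

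- We prove the main theorem of ZL from a single one-step inequality. There is no intermediate theorem, no quadratic inequality for a maximum over time, and no absorption step. The complete proof consists of Lemma 5.1 and the first proof in Section 5.1, and it uses no cited result.
- We show that the restriction on the step sizes only controls a prefactor. Without it, the bound holds with an exponential prefactor, and exponential growth is unavoidable.
- We obtain the intermediate theorem of ZL and their strongly convex theorem from the same inequality.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 Related Work

**Algorithmic stability.** Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2010) related stability to generalization. Exchanging an example with an independent copy, as we do below, is a standard device from that work. Hardt et al. (2016) analyzed SGD through the nonexpansiveness of gradient steps. Bassily et al. (2020, Lemma 3.1) instead expanded the squared distance, used monotonicity of subgradients, and solved a nonlinear recursion of the kind that appears in ZL.

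Our way of linearizing also has precedents. Lei and Ying (2020) introduced on-average model stability and bounded it for SGD by applying Young's inequality with a free parameter and unrolling the result. For gradient descent ascent, Lei et al. (2021) obtained a prefactor exponential in the sum of squared step sizes. Lei et al. (2023) separated the mean and variance of a minibatch in a stability analysis. These results concern unbiased gradients, and we claim no novelty for the individual devices.

**Biased stochastic gradient methods.** Ajalloeian and Stich (2020) and Driggs et al. (2022) studied the convergence of general BSGMs. Nikolakakis et al. (2022) and Liu et al. (2024) studied the stability of zeroth-order methods. The closest work is ZL, to whom the surrogate loss, the assumptions and the form of our bounds are due. Like them, we begin by expanding a square and using monotonicity. They also use Young's inequality in the strongly convex case, where curvature compensates for the extra term. We observe that a suitable weight makes curvature unnecessary.

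Zeng et al. (2026) recently carried the framework over to minimax problems. Their general theorem has a constant step size, one example per iteration and time-independent error terms, so it does not contain the theorem considered here.

## 3 Background

### 3.1 Problem Setup

Let $S=(z_1,\dots,z_n)$ and $S'=(z_1',\dots,z_n')$ consist of $2n$ independent examples with a common distribution. For $i\in[n]=\{1,\dots,n\}$, let $S^{(i)}$ be $S$ with $z_i$ replaced by $z_i'$. We write $S_j$ and $S_j^{(i)}$ for the $j$-th entries, and $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$.

Bias is measured against a differentiable surrogate loss $\tilde f(w;z)$, which may be the training loss itself. Put $\widetilde F_S(w)=\frac1n\sum_{j=1}^n\tilde f(w;z_j)$. We say that $\tilde f$ is $\lambda$-strongly convex if $\tilde f(\cdot;z)$ is so for every $z$, with $\lambda=0$ meaning convex. We use this only through the monotonicity of the gradient:

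$$
\langle w-w',\nabla\tilde f(w;z)-\nabla\tilde f(w';z)\rangle\ge\lambda\|w-w'\|^2. \tag{3.1}
$$

### 3.2 Algorithmic Stability

**Definition 3.1 (Lei and Ying, 2020).** An algorithm $\mathcal A$ is *on-average $\epsilon$-model stable* if $\frac1n\sum_{i=1}^n\mathbb E\|\mathcal A(S)-\mathcal A(S^{(i)})\|^2\le\epsilon^2$.

For nonnegative smooth losses, Lei and Ying (2020) bound the expected generalization gap in terms of $\epsilon$ and the training error. Our concern is the bound on $\epsilon$.

### 3.3 Biased Stochastic Gradient Method

**Definition 3.2.** Fix step sizes $\eta_1,\dots,\eta_T>0$ and a batch size $m$. At iteration $t$, draw fresh independent uniform indices $J_t=(j_{t,1},\dots,j_{t,m})$ from $[n]$. Starting at $w_1=0$, a BSGM with estimator $g$ sets

$$
w_{t+1}=w_t-\eta_t\,g(w_t;S_{J_t}),\qquad g(w_t;S_{J_t})=\frac1m\sum_{k=1}^m g(w_t;S_{j_{t,k}}).
$$

Each of the $m$ evaluations may also use a random seed, such as the search directions in Zeroth-order SGD. The seeds of one iteration have a common distribution and are jointly independent of the data, the indices and the other iterations' seeds. We omit them from the notation.

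Let $w_t^{(i)}$ be the iterates on $S^{(i)}$ with the same indices and seeds. We write $\mathbb E_t$ for expectation given $S,S',w_t,w_t^{(1)},\dots,w_t^{(n)}$, and $\mathbb E_{j_{t,k}}$ for the average over that index alone. The biases of the two runs are

$$
b_t=\mathbb E_t[g(w_t;S_{J_t})]-\nabla\widetilde F_S(w_t),\qquad
b_t^{(i)}=\mathbb E_t[g(w_t^{(i)};S_{J_t}^{(i)})]-\nabla\widetilde F_{S^{(i)}}(w_t^{(i)}).
$$

We wish to bound

$$
D_{t,i}=\mathbb E\|w_t-w_t^{(i)}\|^2\qquad\text{and}\qquad\Delta_i^2=\max_{t\in[T]}D_{t,i}.
$$

Each of $w_1,\dots,w_T$, and also their average, satisfies Definition 3.1 with $\epsilon^2=\frac1n\sum_i\Delta_i^2$.

## 4 Main Results

### 4.1 Convex Problems

Two moments describe the sensitivity of the estimator:

$$
\begin{aligned}
V_{t,i}&=\mathbb E\big\|g(w_t;S_{j_{t,1}})-g(w_t^{(i)};S_{j_{t,1}}^{(i)})\big\|^2,\\
M_{t,i}&=\mathbb E\big\|\mathbb E_{j_{t,1}}\big[g(w_t;S_{j_{t,1}})-g(w_t^{(i)};S_{j_{t,1}}^{(i)})\big]\big\|^2.
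\end{aligned}
$$

The following assumption is Eqs. (4.4)–(4.6) of ZL.

**Assumption 4.1 (Generalized Lipschitz-type condition).** There are constants $A,\widetilde A,\bar A\ge0$ and random variables $B_{t,i},\widetilde B_{t,i},\bar B_{t,i}\ge0$ such that, for all $t\in[T]$ and $i\in[n]$,

$$
V_{t,i}\le AD_{t,i}+\mathbb EB_{t,i},\qquad
M_{t,i}\le\widetilde AD_{t,i}+\mathbb E\widetilde B_{t,i},\qquad
\mathbb E\|b_t-b_t^{(i)}\|^2\le\bar AD_{t,i}+\mathbb E\bar B_{t,i}.
$$

We abbreviate

$$
H=\sum_{t=1}^T\eta_t^2,\qquad a=\frac Am+\widetilde A,\qquad \kappa=(a+4\bar AT)H,
$$

$$
\beta_{t,i}=\frac{\mathbb EB_{t,i}}m+\mathbb E\widetilde B_{t,i},\qquad
\gamma_{t,i}=\mathbb E\bar B_{t,i}+\frac4{n^2}\mathbb E\|\nabla\tilde f(w_t;z_i)\|^2.
$$

**Theorem 4.1 (Stability bounds).** *Let $\tilde f$ be convex and let Assumption 4.1 hold. For all step sizes and every $i\in[n]$,*

$$
\max_{t\in[T+1]}D_{t,i}\le e^{1/2+\kappa}\sum_{t=1}^T\big(\eta_t^2\beta_{t,i}+4H\gamma_{t,i}\big). \tag{4.1}
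$$

*In particular, if $2AH/m+2\widetilde AH+8\bar ATH\le1/2$, then*

$$
\frac1n\sum_{i=1}^n\Delta_i^2\le
\frac4n\sum_{i=1}^n\sum_{t=1}^T\eta_t^2\Big(\frac{\mathbb EB_{t,i}}m+\mathbb E\widetilde B_{t,i}\Big)
+\frac{16H}n\sum_{i=1}^n\sum_{t=1}^T\mathbb E\Big[\bar B_{t,i}+\frac{4\|\nabla\tilde f(w_t;z_i)\|^2}{n^2}\Big]. \tag{4.2}
$$

The second assertion is exactly Theorem 4.3 of ZL, so their applications of it carry over unchanged.

**Remark 4.2 (Comparison with the existing proof).** After expanding the square, both proofs must control an inner product involving the bias and the replaced example. ZL then proceed as follows.

1. They apply Cauchy–Schwarz in $\mathbb R^d$ and in expectation, obtaining a recursion that contains $\sqrt{D_{t,i}}$.
2. They sum it, maximize over time, and solve a quadratic inequality for $\Delta_i$.
3. They insert Assumption 4.1 and apply Cauchy–Schwarz over time, which puts $\Delta_i^2$ back on the right-hand side.
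4. They absorb that term using the step size restriction.

We bound the inner product by Young's inequality with the fixed weight $4H$. This adds $\eta_t^2/(2H)$ to the growth rate at step $t$, and these additions sum to $1/2$ for every choice of step sizes. The recursion stays linear, and $1+x\le e^x$ finishes the proof.

**Remark 4.3 (Exponential growth is necessary).** Take $d=m=1$, $T=n$ and $\eta_t=\eta=\sqrt{H/n}$. Let the examples $z$ and seeds $u$ be uniform signs, and set $\tilde f(w;z)=-zw$ and $g(w;z)=uw-z$. The bias is zero, $V_{t,i}=D_{t,i}+2/n$ and $M_{t,i}=D_{t,i}+2/n^2$. Hence we may take $\kappa=2H$, and the sum in (4.1) is at most $20H/n$.

Since $\mathbb E[w_t-w_t^{(i)}\mid S,S']=(t-1)\eta(z_i-z_i')/n$, the cross term in the expansion of $D_{t+1,i}$ is nonnegative. Thus $D_{t+1,i}\ge(1+\eta^2)D_{t,i}+2\eta^2/n$, and

$$
D_{T+1,i}\ge\frac2n\big((1+H/n)^n-1\big).
$$

Letting $n\to\infty$ shows that any prefactor in (4.1) depending only on $\kappa$ must be at least $(e^{\kappa/2}-1)/(5\kappa)$.

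The intermediate result of ZL plays no part in our proof of Theorem 4.1, but it follows from the same recursion. Their Theorem 4.1 is the next bound averaged over $i$, with $2$ in place of $\sqrt e<1.65$.

**Theorem 4.4.** *Let $\tilde f$ be convex, and put $\mathfrak C_{t,i}=\big(\mathbb E\|b_t-b_t^{(i)}\|^2+4n^{-2}\mathbb E\|\nabla\tilde f(w_t;z_i)\|^2\big)^{1/2}$. For every $i\in[n]$,*

$$
\Delta_i^2\le\sqrt e\,\bigg[\sum_{t=1}^T\eta_t^2\Big(\frac{V_{t,i}}m+M_{t,i}\Big)+4\Big(\sum_{t=1}^T\eta_t\mathfrak C_{t,i}\Big)^2\bigg].
$$

### 4.2 Strongly Convex Problems

With strong convexity, the recursion becomes a contraction.

**Theorem 4.5.** *Let $\tilde f$ be $\lambda$-strongly convex with $\lambda>0$, and let Assumption 4.1 hold. Suppose that $a\eta_t+4\bar A/\lambda+2\lambda/n\le\lambda/2$ for $t\in[T]$, and that $\lambda\eta_t\le1$ for $t\ge2$. Then, for all $t\in[T]$ and $i\in[n]$,*

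$$
D_{t+1,i}\le\sum_{k=1}^t\Big(\eta_k^2\beta_{k,i}+\frac{4\eta_k}\lambda\gamma_{k,i}\Big)\prod_{l=k+1}^t(1-\lambda\eta_l).
$$

**Remark 4.6.** Averaging over $i$ gives the bound in Theorem 4.4 of ZL. Their hypothesis has $2\sqrt{2\bar A}$ in place of $4\bar A/\lambda$. It forces $\sqrt{\bar A}\le\lambda/(4\sqrt2)$, hence $4\bar A/\lambda\le2\sqrt{2\bar A}$, and so it implies our first condition. Our second condition keeps the factors in the product nonnegative. It is used implicitly when ZL unroll their recursion, and it holds for their step sizes $\eta_t=1/(\lambda(t+t_0))$ with $t_0\ge0$.

## 5 Proofs on General Stability Bounds

Fix $i$ and drop it from the subscripts. We may assume that all $\beta_t$ and $\gamma_t$ are finite, since otherwise the bounds are vacuous. As $D_1=0$, the lemma below shows inductively that each $D_t$ is finite. This justifies the expectations in its proof.

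**Lemma 5.1.** *Let $\tilde f$ be $\lambda$-strongly convex with $\lambda\ge0$, and let Assumption 4.1 hold. For every $t\in[T]$ and $s>0$,*

$$
D_{t+1}\le\Big(1+a\eta_t^2+\frac{2\eta_t^2}s+s\bar A-2\lambda\eta_t\frac{n-1}n\Big)D_t+\eta_t^2\beta_t+s\gamma_t. \tag{5.1}
$$

**Proof.** Write $\delta=w_t-w_t^{(i)}$ and $h=\frac1m\sum_{k=1}^mX_k$, where $X_k=g(w_t;S_{j_{t,k}})-g(w_t^{(i)};S_{j_{t,k}}^{(i)})$. The update rule gives

$$
D_{t+1}=D_t+\eta_t^2\,\mathbb E\|h\|^2-2\eta_t\,\mathbb E\langle\delta,h\rangle. \tag{5.2}
$$

We have $\mathbb E\|X_k\|^2=V_t$. For $k\ne l$, independence of the indices and $2\langle x,y\rangle\le\|x\|^2+\|y\|^2$ give $\mathbb E\langle X_k,X_l\rangle=\mathbb E\langle\mathbb E_{j_{t,k}}X_k,\mathbb E_{j_{t,l}}X_l\rangle\le M_t$. Therefore

$$
\mathbb E\|h\|^2\le V_t/m+M_t\le aD_t+\beta_t. \tag{5.3}
$$

In the last term of (5.2), we may replace $h$ by

$$
\mathbb E_th=\frac1n\sum_{j=1}^n\big(\nabla\tilde f(w_t;S_j)-\nabla\tilde f(w_t^{(i)};S_j^{(i)})\big)+b_t-b_t^{(i)}.
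$$

The summands with $j\ne i$ are covered by (3.1). For $j=i$, exchanging $z_i$ and $z_i'$ preserves the joint distribution of data, indices and seeds. It also exchanges the two runs, and so reverses the sign of $\delta$. Thus $-\mathbb E\langle\delta,\nabla\tilde f(w_t^{(i)};z_i')\rangle=\mathbb E\langle\delta,\nabla\tilde f(w_t;z_i)\rangle$, and

$$
\mathbb E\langle\delta,h\rangle\ge\lambda\frac{n-1}nD_t+\mathbb E\Big\langle\delta,\frac2n\nabla\tilde f(w_t;z_i)\Big\rangle+\mathbb E\big\langle\delta,b_t-b_t^{(i)}\big\rangle. \tag{5.4}
$$

Insert (5.3) and (5.4) into (5.2), and apply Young's inequality

$$
-2\eta_t\langle\delta,x\rangle\le\frac{\eta_t^2}s\|\delta\|^2+s\|x\|^2
$$

to $x=\frac2n\nabla\tilde f(w_t;z_i)$ and to $x=b_t-b_t^{(i)}$. By Assumption 4.1, the second moments of these two vectors sum to at most $\bar AD_t+\gamma_t$. This gives (5.1). ∎

### 5.1 Proofs on Convex Problems

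**Proof of Theorem 4.1.** Take $\lambda=0$ and $s=4H$ in (5.1). Then $D_{t+1}\le(1+\rho_t)D_t+r_t$, where

$$
\rho_t=a\eta_t^2+\frac{\eta_t^2}{2H}+4\bar AH,\qquad r_t=\eta_t^2\beta_t+4H\gamma_t.
$$

Since $D_1=0$ and $\rho_t,r_t\ge0$, for every $t\in[T]$ we have

$$
D_{t+1}\le\sum_{k=1}^tr_k\prod_{l=k+1}^t(1+\rho_l)\le\exp\Big(\sum_{l=1}^T\rho_l\Big)\sum_{k=1}^Tr_k. \tag{5.5}
$$

As $\sum_l\rho_l=1/2+\kappa$, this is (4.1). The condition for (4.2) says that $\kappa\le1/4$. In that case $e^{1/2+\kappa}\le e^{3/4}<4$, and averaging over $i$ gives (4.2). ∎

**Proof of Theorem 4.4.** Assumption 4.1 always holds with $A=\widetilde A=\bar A=0$ if we take $B_t,\widetilde B_t,\bar B_t$ to be the three left-hand sides. Then $\beta_t=V_t/m+M_t$ and $\gamma_t=\mathfrak C_t^2$. Choose any $c_t>\mathfrak C_t$ and put $C=\sum_t\eta_tc_t$. With $\lambda=0$ and $s=4C\eta_t/c_t$, Eq. (5.1) gives

$$
D_{t+1}\le\Big(1+\frac{\eta_tc_t}{2C}\Big)D_t+\eta_t^2\beta_t+4C\eta_tc_t.
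$$

The growth rates sum to $1/2$, so unrolling as in (5.5) yields $\Delta_i^2\le\sqrt e\,\big(\sum_t\eta_t^2\beta_t+4C^2\big)$. Now let $c_t\downarrow\mathfrak C_t$. ∎

### 5.2 Proofs on Strongly Convex Problems

**Proof of Theorem 4.5.** With $s=4\eta_t/\lambda$, the coefficient of $D_t$ in (5.1) is

$$
1-\frac32\lambda\eta_t+\eta_t\Big(a\eta_t+\frac{4\bar A}\lambda+\frac{2\lambda}n\Big)\le1-\lambda\eta_t.
$$

Hence $D_{t+1}\le(1-\lambda\eta_t)D_t+\eta_t^2\beta_t+4\eta_t\gamma_t/\lambda$. Unrolling from $D_1=0$ proves the claim. ∎

## 6 Conclusions

The three general stability theorems of Zeng and Lei (2026) follow from one linear inequality, with three choices of the weight in Young's inequality. For their main theorem, the constant weight $4\sum_t\eta_t^2$ gives a direct proof, a smaller constant, and a bound valid for all step sizes.

We have not optimized the exponent. For large $\kappa$, the best prefactor in (4.1) lies between $(e^{\kappa/2}-1)/(5\kappa)$ and $e^{1/2+\kappa}$. It would also be useful to find an equally short argument for estimators with memory, such as delayed gradients, which Definition 3.2 does not cover.
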